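# A one-identity proof that mixtures of non-overlapping exponential families are exponential families

Claude

*Autonomous unpublished manuscript*

## Abstract

Priors that combine a point mass with a continuous distribution are a standard way to model sparsity, and inference with them is easiest in exponential family form. Spence showed that this form exists for every finite mixture of exponential families with disjoint supports. His proof rewrites the density of the mixture until it matches a stated parameterization. I give a simpler proof that runs in the other direction: add the base measures, multiply by an exponential, and distribute over the sum. The result is visibly a mixture, and the natural parameters and log-partition can be read from its coefficients. The same identity shows that the exponential family contains nothing besides these mixtures. The companion theorem on conjugacy also follows by distributing over a sum.

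## 1 Introduction

Much of tractable Bayesian inference rests on exponential families. With a conjugate prior, conditioning on data amounts to adding a vector to the natural parameters [2], and mean field variational inference inherits similarly simple updates. Mixtures usually lack this structure, because a sum of exponential densities is rarely exponential in a fixed, finite set of statistics.

Components with disjoint supports are an exception, as several authors have noticed. Hardouin and Yao [5] put distributions with atoms and a continuous part into exponential form. For finite sample spaces, Montúfar, Rauh, and Ay [6, Section 3.2] state the general fact without proof, and Rauh [7, Corollary 5] splits an exponential family into a mixture using its defining polynomial equations. Spence [9, Theorem 1] proved the result on general spaces with explicit parameters and applied it to variational inference. His is the closest work, and the simplest proof of the general statement that I know. It takes densities with respect to a dominating measure, converts their sum into a product with indicators as exponents, merges the factors, and regroups the exponent.

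In this note I begin with the exponential family and leave it unnormalized. Multiplying a measure by a function is linear in the measure, so a sum of base measures yields a sum of components, and no sum has to be converted into a product. The ingredients are standard. Gottardo and Raftery [4] work with a common dominating measure for mutually singular components. The shift of log-odds by a difference of log-partitions is familiar from the joint law of an observation and its mixture label (see, e.g., [8]). Updating a mixture prior one component at a time is classical [1, 3]. Only the arrangement of the argument is my contribution, and the proofs use no result from these papers.

Section 2 shows the idea on the spike-and-slab, Section 3 states the theorems, and Section 4 compares the arguments. The proofs are in the Appendix.

## 2 A Motivating Example

Write $g\nu$ for the measure with density $g$ with respect to $\nu$. Add a point mass at zero to Lebesgue measure, and take $x$, $x^2$, and $\mathbb I\{x=0\}$ as sufficient statistics. Then

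$$
\exp\Big\{\frac{\mu}{s^2}x-\frac{1}{2s^2}x^2+\lambda\,\mathbb I\{x=0\}\Big\}\,(\delta_0+dx)
= e^{\lambda}\,\delta_0+\sqrt{2\pi s^2}\,e^{\mu^2/(2s^2)}\,\mathcal N(\mu,s^2).
$$

Up to normalization, the left side is a member of an exponential family and the right side is a spike-and-slab distribution. For any slab, varying $\lambda$ produces every spike probability in $(0,1)$, so the two families coincide. The general proof is this calculation with $K$ terms.

## 3 Exponential families with a summed base measure

For $k=1,\dots,K$, let $F_k$ be an exponential family with base measure $H_k$, sufficient statistics $T_k$, and log-partition $A_k$. Its members are

$$
f_{k,\eta}=e^{\langle\eta,T_k\rangle-A_k(\eta)}H_k,
\qquad
A_k(\eta)=\log\int e^{\langle\eta,T_k\rangle}\,dH_k,
\tag{1}
$$

where $\eta$ ranges over a nonempty set $\Theta_k$ on which $A_k$ is finite. The family is *full* if $\Theta_k$ contains every $\eta$ with $A_k(\eta)<\infty$. Theorem 1 requires neither fullness nor minimality.

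As in [9], a support $\mathcal S_k$ is a measurable set carrying every member of $F_k$. It need not be closed, so a Gaussian may be given the support $\mathbb R\setminus\{0\}$. The density in (1) is positive, so $\mathcal S_k$ also carries $H_k$. The sample space is $\mathcal S=\bigcup_k\mathcal S_k$, and $\mathbb I_k$ is the indicator of $\mathcal S_k$. I use the conventions $\log 0=-\infty$, $e^{-\infty}=0$, $(-\infty)\cdot0=0$, and $0^0=1$.

**Theorem 1** (Spence [9]). *Suppose that $\mathcal S_1,\dots,\mathcal S_K$ are pairwise disjoint. Then*

$$
F_{\rm mix}=\Big\{\sum_{k=1}^K\pi_kf_{k,\eta_k}:\ \pi_k\ge0,\ \sum_{k=1}^K\pi_k=1,\ \eta_k\in\Theta_k\Big\}
$$

*is the exponential family with sufficient statistics and natural parameters*

$$
T_{\rm mix}=(\mathbb I_1T_1,\dots,\mathbb I_KT_K,\ \mathbb I_1,\dots,\mathbb I_{K-1}),
\qquad
\eta_{\rm mix}=(\eta_1,\dots,\eta_K,\ \lambda_1,\dots,\lambda_{K-1}),
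$$

*where*

$$
\lambda_k=\log\pi_k-A_k(\eta_k)-\log\pi_K+A_K(\eta_K).
\tag{2}
$$

*Its log-partition is*

$$
A_{\rm mix}(\eta_{\rm mix})=A_K(\eta_K)-\log\pi_K,
\tag{3}
$$

*and its base measure is $H_{\rm mix}=H_1+\dots+H_K$. Equivalently, for any $\sigma$-finite $H$ dominating all the $H_k$,*

$$
\frac{dH_{\rm mix}}{dH}=\prod_{k=1}^K\Big(\frac{dH_k}{dH}\Big)^{\mathbb I_k}.
\tag{4}
$$

*Letting the $\lambda_k$ range over $\mathbb R$ gives exactly the mixtures with positive weights. Letting them range over $[-\infty,\infty)$ gives exactly those with $\pi_K>0$, a condition that every mixture meets after renumbering its components.*

The last two sentences make explicit how zero weights, which [9] allows, must be read. Infinite parameters are unavoidable when $K\ge2$: distributions of the form (1) share their null sets, whereas $F_{\rm mix}$ contains mutually singular members. Renumbering is needed only because (2) and (3) use component $K$ as a reference.

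The second theorem concerns a likelihood for which a prior with sufficient statistics $T_{\rm prior}$ is conjugate. As in the proof in [9], this means that for each observation $y$ the likelihood has the form

$$
L(x)=b\,e^{\langle a,T_{\rm prior}(x)\rangle},\qquad x\in\mathcal S,
\tag{5}
$$

with $a$ and $b$ depending only on $y$.

**Theorem 2** (Spence [9]). *Suppose that for each $k$ there are a matrix $M_k$ and a vector $v_k$ with $T_{\rm prior}=M_kT_k+v_k$ on $\mathcal S_k$. Take the prior $\sum_k\pi_kf_{k,\eta_k}$, omitting terms of weight zero. If the marginal likelihood is positive and finite, then the posterior is $\sum_k\pi_k'f_{k,\eta_k'}$, where*

$$
\eta_k'=\eta_k+M_k^{T}a,
\qquad
\pi_k'\propto\pi_k\,e^{\langle a,v_k\rangle+A_k(\eta_k')-A_k(\eta_k)}.
$$

*In particular, if the $F_k$ are full, then $F_{\rm mix}$ is conjugate to the likelihood.*

Fullness, which is tacit in [9], serves only to ensure that $\eta_k'\in\Theta_k$.

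## 4 Discussion

The original proof of Theorem 1 is already short, so the saving is modest in absolute terms. Both proofs rest on the fact that only one component is active at each point. The present one dispenses with the sum-to-product conversion, the merging and regrouping of factors, and the elimination of the $K$th indicator. A dominating measure appears only at the end, to translate the base measure into the notation of [9]. Formulas (2) and (3) are obtained from ratios of coefficients and need not be known in advance.

The identity also gives more than the original calculation. That calculation shows that each mixture has exponential form, and leaves implicit that each distribution of this form is a mixture. The second inclusion is what lets one update natural parameters and still interpret the result as a mixture. Here one equation gives both inclusions.

Finally, Theorem 2 is derived from Theorem 1 in [9], but the classical componentwise argument needs neither Theorem 1 nor disjointness. Disjoint supports are needed only to place the mixtures in a single exponential family.

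## Broader Impact

This note simplifies the justification of an existing method and introduces no new application. It may make sparse variational updates easier to teach and to check.

## A Proof of Theorem 1

*Proof.* Take any $\eta_k\in\Theta_k$ and any $\lambda_1,\dots,\lambda_{K-1}\in[-\infty,\infty)$, and put $\lambda_K=0$. The measure $H_k$ is carried by $\mathcal S_k$, where disjointness gives $\langle\eta_{\rm mix},T_{\rm mix}\rangle=\lambda_k+\langle\eta_k,T_k\rangle$. Hence

$$
e^{\langle\eta_{\rm mix},T_{\rm mix}\rangle}\sum_{k=1}^K H_k
=\sum_{k=1}^K e^{\lambda_k+\langle\eta_k,T_k\rangle}H_k
=\sum_{k=1}^K w_k\,f_{k,\eta_k},
\qquad w_k=e^{\lambda_k+A_k(\eta_k)}.
\tag{6}
$$

After normalization, this is the mixture with weights proportional to $w$. A prescribed weight vector $\pi$ with $\pi_K>0$ arises exactly when $w_k/w_K=\pi_k/\pi_K$ for all $k<K$, which is (2). In particular, $\pi_k>0$ exactly when $\lambda_k$ is finite. The normalizing constant is $\sum_kw_k=w_K/\pi_K$, which gives (3). Lastly, both sides of (4) equal $dH_k/dH$ almost everywhere on $\mathcal S_k$. $\square$

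## B Proof of Theorem 2

*Proof.* On $\mathcal S_k$, (5) reads $L=b\,e^{\langle a,v_k\rangle+\langle M_k^Ta,T_k\rangle}$. Therefore

$$
L\sum_k\pi_kf_{k,\eta_k}
=b\sum_k\pi_k\,e^{\langle a,v_k\rangle-A_k(\eta_k)}\,e^{\langle\eta_k',T_k\rangle}H_k .
$$

The total mass is positive and finite by hypothesis, so $b>0$ and each $A_k(\eta_k')$ is finite. Substituting $e^{\langle\eta_k',T_k\rangle}H_k=e^{A_k(\eta_k')}f_{k,\eta_k'}$ and normalizing gives the stated posterior. $\square$
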